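\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the Twins Theorem for `At Most One' Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Course seats and similar goods must be divided among people who have no use for a second copy. For additive `at most one' (AMO) preferences, Kroer and Peysakhovich showed that maximizing Nash welfare gives an approximate competitive equilibrium from equal incomes (CEEI) when every buyer has enough near-identical twins. We give a short proof of their theorem. It pools the bundles of a set of twins, tests each twin's first-order condition against the pool, and adds the results. Suppose that budgets are equal, every buyer values some item, no item has supply above an integer $r$, and every buyer has $r$ others whose values are within $\eps$ of her own. Then no buyer can gain more than $2(r+1)^2Q\eps$ by shopping at the dual prices, where $Q$ is the total supply. Unlike the original proof, ours needs no positive lower bound on values. It also covers caps on groups of items, with $r$ bounding the supply of each group. We recover the theorem on random low-rank markets with bounded item supplies and bounded supply per buyer.
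\end{abstract}

\section{Introduction}

A university that assigns course seats would like an allocation that is efficient, fair, and easy to compute. Two rules are natural candidates. Competitive equilibrium from equal incomes (CEEI) gives everyone the same amount of artificial money and looks for prices that clear the market \citep{varian1974,budish2011}. Max Nash welfare maximizes the product of the utilities, which for divisible goods and additive values is a convex problem.

When buyers may consume any amount of an item, the two rules agree: the multipliers of the Eisenberg-Gale (EG) program are equilibrium prices \citep{eg1959}. When buyers want at most one (AMO) unit of each item, the agreement is lost. The caps have multipliers of their own, and these show up as money that buyers leave unspent.

\citet{kp2019} showed that competition from similar buyers repairs this. Their main result (their Theorem 1) says that for every $\delta>0$ there is an $\eps>0$ such that the AMO-EG solution is a $\delta$-approximate CEEI whenever everyone has $s_{max}+1$ $\eps$-twins. Here $s_{max}$ is the largest supply, and $\eps$-twins are buyers whose values differ by at most $\eps$ on every item. In their proof $\eps$ depends on parameters of the market, including the smallest value, which is assumed to be positive.

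Their proof compares twins two at a time. It bounds each buyer's utility price from above and below, bounds the size of each bundle, and shows that twins have similar utility prices. It then finds an unconstrained twin for each cap, bounds the multiplier of that cap, and converts these bounds into a bound on regret. These steps are their Lemmas 1--3, Theorem 4 and Corollary 1.

Our contribution is a proof that replaces this chain with one sum. For an integer $r\ge s_{max}$, the combined holdings of any $r+1$ buyers, divided by $r$, satisfy the caps. We insert this one bundle into the first-order conditions of those buyers and add. The arithmetic-harmonic mean inequality then bounds all of their unspent money at once. The whole proof is in Appendix~\ref{app:main}, and it uses nothing else besides the Karush-Kuhn-Tucker (KKT) conditions.

The argument allows zero values, provided that each buyer values something. It gives an explicit $\eps$ that depends only on $\delta$ and the supplies, and it applies unchanged to caps on groups of items. With a few more lines we obtain a bound that does not grow with the market when values lie in a fixed positive range and item supplies and supply per buyer are bounded. We also obtain the low-rank theorem of \citet{kp2019}.

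\section{Related Work}

The closest work is \citet{kp2019}, whose proof is the only earlier one that we know of. The model and the twin condition are theirs. So is the observation that the cap multipliers add up to the unspent budget, which is where our proof starts. Their Corollary 1 is a different, instance-specific regret bound, and we do not claim to dominate it. We do not revisit their strategy-proofness theorem.

Several papers study Nash welfare and equilibrium without assuming that buyers are similar. \citet{jalota2021} recover equilibrium under linear constraints by perturbing the budgets, using a fixed-point iteration. \citet{gtv2025} show that for concave utilities the Nash welfare solution gives each buyer at least half of her best affordable utility at the dual prices. They deduce envy-freeness within a factor of two, which \citet{tv2024} had shown for matching markets. We reprove this envy bound in one line and use it for large markets. A factor of two does not give vanishing regret, which is the subject of this paper.

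Our argument has two older relatives. Averaging the bundles of agents of one type is the device behind the equal treatment property of \citet{ds1963}. Adding the first-order conditions of Nash welfare over a coalition is a standard way to prove core properties; see \citet{fgm2016}. We combine the two ideas, scaling the average up by $(r+1)/r$ so that the sum detects unspent money.

\section{Theory}

There are $N$ \textbf{buyers} and $M$ divisible \textbf{items}. Item $j$ has supply $s_j>0$, and $Q=\sum_j s_j$ is the total supply. We write $s_{max}=\max_j s_j$ and fix an integer $r\ge s_{max}$, for instance $r=\lceil s_{max}\rceil$. Buyer $i$ has a budget of $1$ and a valuation $v_i\in\R^M_+$. We assume throughout that $v_i\neq0$, since otherwise the program below has no finite value. The bundles that respect the AMO caps form the set $X=[0,1]^M$.

\subsection{The At Most One Program}

The AMO-EG program is
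\begin{equation}\label{eq:eg}
\max \sum_i \log (v_i\cdot x_i)\quad\text{s.t.}\quad x_i\in X\ \ \forall i,\qquad \sum_i x_{ij}\le s_j\ \ \forall j .
\end{equation}
A \textbf{solution} $(x,p)$ is an optimal allocation $x$ together with Lagrange multipliers $p\ge0$ for the supply constraints. We write $u_i=v_i\cdot x_i$, which is positive at an optimum. Multipliers exist because the constraints are linear. They need not be unique, and our results hold for every choice.

\begin{defn}
The \textbf{regret} of buyer $i$ is
\[
R_i=\max\{v_i\cdot y : y\in X,\ p\cdot y\le 1\}-u_i .
\]
The pair $(x,p)$ is a \textbf{$\delta$-approximate CEEI} if $R_i\le\delta$ for all $i$.\footnote{\citet{kp2019} also restrict demand to $y_j\le s_j$. This can only lower the regret.}
\end{defn}

At a solution, each buyer can afford her own bundle (see \eqref{eq:kkt} below), and every item with a positive price is sold out by complementary slackness. Regret is thus the only quantity to control.

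\begin{defn}
Buyers $i$ and $k$ are \textbf{$\eps$-twins} if $\|v_i-v_k\|_\infty\le\eps$.
\end{defn}

\begin{theorem}\label{thm:main}
If every buyer has at least $r$ $\eps$-twins other than herself, then every solution of AMO-EG is a $\delta$-approximate CEEI with
\[
\delta=2(r+1)^2\,Q\,\eps .
\]
\end{theorem}

A buyer with at least $s_{max}+1$ twins has at least $\lceil s_{max}\rceil$ twins other than herself, whether or not the count includes her. So Theorem 1 of \citet{kp2019} follows by taking $r=\lceil s_{max}\rceil$ and $\eps=\delta/(2(r+1)^2Q)$. Some dependence on the market is unavoidable: in Example~\ref{ex:Q} we have $r=2$ and regret $Q\eps/3$.

To see the idea, take $r+1$ exact twins. Together they hold at most $r$ units of any item, so their average bundle can be enlarged by the factor $(r+1)/r$ without breaking a cap. Suppose that each twin moves slightly toward this enlarged bundle. To first order, their total log utility rises at a rate of at least $(r+1)/r$. Their total spending rises at $1/r$ times its current level. At an optimum the gain cannot exceed the cost, so they must already be spending all $r+1$ of their budgets. A buyer who spends her whole budget at an AMO-EG solution has no regret. For approximate twins the same calculation has one error term, which measures how much they disagree about the value of the pool.

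\subsection{Large and Low Rank Markets}

The factor $Q$ grows with the market. Under the positivity assumption of \citet{kp2019}, it can be replaced by a multiple of the supply per buyer.

\begin{theorem}\label{thm:large}
Suppose that, in addition to the hypothesis of Theorem~\ref{thm:main}, all values lie in $[v^\downarrow,v^\uparrow]$ with $v^\downarrow>0$. Then every solution is a $\delta$-approximate CEEI with
\[
\delta=4(r+1)^3\,\frac{v^\uparrow}{v^\downarrow}\,\frac{Q}{N}\,\eps .
\]
\end{theorem}

In a \emph{low rank market} we have $v_{ij}=\theta_i\cdot\psi_j$, where the buyer vectors lie in a compact set $\Theta\subset\R^d_+$ and the item vectors lie in a compact set $\Psi\subset\R^d_+$. Here a lower bound on values is not needed.

\begin{theorem}\label{thm:lowrank}
Fix $\Theta$, $\Psi$, a positive integer $r$ and a number $\sigma>0$. Draw $\theta_1,\dots,\theta_N$ independently from a fixed distribution on $\Theta$. For every $\delta>0$ and all sufficiently large $N$, the following holds with probability greater than $1-\delta$. For every choice of items from $\Psi$ such that $s_{max}\le r$, $Q\le\sigma N$, and each buyer values some item, every solution is a $\delta$-approximate CEEI.
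\end{theorem}

This includes the setting of Theorem 2 of \citet{kp2019}, where the number of items is proportional to $N$ and each item has the same constant supply.

\subsection{Generality of the Argument}\label{sec:general}

\citet{kp2019} also consider \emph{constraint groups}. The items are partitioned into groups $g\in\mathcal K$, and a buyer may hold at most one unit in total from each group. Thus
\begin{equation}\label{eq:groups}
X=\Big\{z\in\R^M_+ : \sum_{j\in g}z_j\le1\ \ \forall g\in\mathcal K\Big\},
\qquad s_{max}=\max_{g\in\mathcal K}\sum_{j\in g}s_j .
\end{equation}
Theorems~\ref{thm:main}--\ref{thm:lowrank} hold as stated in this model, and we prove them there. Pooling is especially useful here, because the pairwise comparison of twins can fail for groups (Example~\ref{ex:pair}).

Their general model allows unequal budgets as well. With unrestricted budgets the twins theorem is false, even for exact twins (Example~\ref{ex:budget}). The pooling proof does extend when a set of twins has a total budget of more than $r$ times the budget of its richest member (Proposition~\ref{prop:budgets}). This covers any $r+1$ twins with a common budget, whatever the budgets of the other buyers.

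\section{Conclusion}

Twins make AMO-EG an approximate equilibrium because their average bundle has room to grow within the caps. Using that room once, for the whole set of twins, is enough to prove the theorem.

Some questions remain. What is the best dependence on $r$ in Theorem~\ref{thm:main}? Can pooling also shorten the analysis of incentives in large markets?

\appendix

\section{Pooling for Constraint Groups}

We work with program \eqref{eq:eg} in the model \eqref{eq:groups}. AMO is the case in which every group is a single item. Fix a solution $(x,p)$ and put $t=r+1$.

\subsection{Regret bounds}\label{app:main}

Let $\lambda_{kg}\ge0$ be the multiplier of buyer $k$'s cap on group $g$, and let $c_k=\sum_g\lambda_{kg}$. The KKT conditions say that
\[
\frac{v_{kj}}{u_k}\le p_j+\lambda_{kg}\qquad\text{for all } j\in g,
\]
with equality if $x_{kj}>0$, and that $\lambda_{kg}=0$ unless $\sum_{j\in g}x_{kj}=1$. Multiply by $x_{kj}$ and sum over all items. Then do the same with $z_j$ in place of $x_{kj}$, for any $z\in X$. This gives
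\begin{equation}\label{eq:kkt}
p\cdot x_k=1-c_k
\qquad\text{and}\qquad
\frac{v_k\cdot z}{u_k}\le p\cdot z+c_k\quad\text{for all } z\in X .
\end{equation}

\begin{lemma}[Pooling]\label{lem:pool}
Let $T$ be any set of $t$ buyers, and put
\[
S=\sum_{k\in T}x_k,\qquad U=\sum_{k\in T}u_k,\qquad L=\min_{k\in T}v_k\cdot S .
\]
Then $R_i\le t^2(U-L)$ for every $i\in T$.
\end{lemma}

\begin{proof}
Let $C=\sum_{k\in T}c_k$, so that $p\cdot S=t-C$. The supply of each group is at most $r$, so $S/r\in X$. Taking $z=S/r$ in \eqref{eq:kkt} gives $v_k\cdot S/u_k\le p\cdot S+rc_k$. Sum this over $k\in T$ and use the arithmetic-harmonic mean inequality $\sum_{k\in T}1/u_k\ge t^2/U$:
\[
\frac{t^2L}{U}\ \le\ \sum_{k\in T}\frac{v_k\cdot S}{u_k}\ \le\ t(t-C)+rC\ =\ t^2-C .
\]
Hence $UC\le t^2(U-L)$. Finally, if $y\in X$ and $p\cdot y\le1$, then \eqref{eq:kkt} gives $v_i\cdot y\le u_i(1+c_i)$. So $R_i\le u_ic_i\le UC$.
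\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $T$ consist of $i$ and $r$ of her other $\eps$-twins, and let $k\in T$ attain the minimum $L$. Any two valuations in $T$ differ by at most $2\eps$ on each item, so
\begin{equation}\label{eq:gap}
U-L=\sum_{l\in T}(v_l-v_k)\cdot x_l\le2\eps Q .
\end{equation}
Lemma~\ref{lem:pool} gives $R_i\le2t^2Q\eps$.
\end{proof}

\subsection{Large-market bounds}

The remaining two theorems only need a different estimate of the sum in \eqref{eq:gap}. Let $\bar v=\frac1N\sum_h v_h$ be the average valuation, and let $v^\uparrow$ be an upper bound on all values.

\begin{lemma}\label{lem:large}
Let $T$ be a set of $t$ buyers such that $|v_{lj}-v_{kj}|\le\rho\,\bar v_j$ for all $k,l\in T$ and all $j$, where $\rho\ge0$. Then $R_i\le2t^3\rho\,v^\uparrow Q/N$ for every $i\in T$.
\end{lemma}

\begin{proof}
For any buyers $h$ and $l$, \eqref{eq:kkt} gives $p\cdot x_l\le1$ and $c_h\le1$, and therefore $v_h\cdot x_l\le2u_h$. Averaging over all $h$ yields $\bar v\cdot x_l\le\frac2N\sum_hu_h\le2v^\uparrow Q/N$. By the identity in \eqref{eq:gap},
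\[
U-L\le\rho\sum_{l\in T}\bar v\cdot x_l\le2t\rho\,v^\uparrow Q/N .
\]
Now apply Lemma~\ref{lem:pool}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:large}}

\begin{proof}
Let $T$ consist of $i$ and $r$ of her other $\eps$-twins. Since $\bar v_j\ge v^\downarrow$ for all $j$, Lemma~\ref{lem:large} applies with $\rho=2\eps/v^\downarrow$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lowrank}}

\begin{proof}
Let $v^\uparrow$ be the maximum of $\theta\cdot\psi$ on $\Theta\times\Psi$, and choose $\rho>0$ with $2t^3\rho\,v^\uparrow\sigma\le\delta$. Let $A$ be the set of coordinates $a$ for which $\mathbb E\,\theta_{1a}>0$. The other coordinates of the buyer vectors are almost surely zero. Choose $m>0$ with $m<\mathbb E\,\theta_{1a}$ for all $a\in A$, and partition $\Theta$ into finitely many Borel cells of $\ell_\infty$ diameter at most $\rho m$.

Cells of probability zero are almost surely empty. So by the law of large numbers, with probability tending to $1$, every occupied cell contains at least $t$ buyers and the sample mean $\bar\theta$ satisfies $\bar\theta_a\ge m$ for all $a\in A$. On this event, which does not involve the items, two buyers $k,l$ in the same cell satisfy
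\[
|v_{lj}-v_{kj}|\le\sum_{a\in A}\rho m\,\psi_{ja}\le\rho\,\bar\theta\cdot\psi_j=\rho\,\bar v_j
\qquad\text{for all } j .
\]
Every buyer belongs to a set of $t$ buyers from her own cell, so Lemma~\ref{lem:large} bounds her regret by $2t^3\rho\,v^\uparrow\sigma\le\delta$.
\end{proof}

\section{Unequal Budgets and Examples}

Now give buyer $i$ a budget $B_i>0$. The objective becomes $\sum_iB_i\log(v_i\cdot x_i)$, and regret is measured against the bundles $y\in X$ with $p\cdot y\le B_i$.

\begin{proposition}\label{prop:budgets}
Let $T$ consist of buyer $i$ and any number of her $\eps$-twins. Put $B=\sum_{k\in T}B_k$ and $b=\max_{k\in T}B_k$. If $B>rb$, then at every solution
\[
R_i\le\frac{2B^2Q\eps}{B_i(B-rb)} .
\]
\end{proposition}

\begin{proof}
Define $c_k,S,U,L,C$ as before. The conditions \eqref{eq:kkt} become $p\cdot x_k=B_k-c_k$ and $B_k\,v_k\cdot z/u_k\le p\cdot z+c_k$. In particular $R_i\le u_ic_i/B_i\le UC/B_i$. Take $z=B_kS/(rb)\in X$, multiply by $rb$, and sum over $k\in T$. The Cauchy-Schwarz inequality gives $\sum_{k\in T}B_k^2/u_k\ge B^2/U$, so
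\[
\frac{B^2L}{U}\le\sum_{k\in T}\frac{B_k^2\,v_k\cdot S}{u_k}\le B(B-C)+rbC .
\]
Thus $(B-rb)\,UC\le B^2(U-L)$, and $U-L\le2\eps Q$ as in \eqref{eq:gap}.
\end{proof}

Each solution below can be checked directly against the KKT conditions. Cap multipliers that are not listed are zero.

\begin{example}[$\eps$ must depend on the market]\label{ex:Q}
Take two items with supplies $2$ and $1$, AMO caps, and four buyers with unit budgets. Buyer $1$ has valuation $(1,7)$, and the other three have $(0,7)$. A solution gives $(1,\frac17)$ to buyer $1$ and $(0,\frac27)$ to each of the others, with $p=(0,\frac72)$ and $\lambda_{11}=\frac12$. Buyer $1$ can afford $(1,\frac27)$, and her regret is $1$.

Now replace each item by $n$ items, each with the original supply and with $1/n$ of the original values. Repeating the allocation on every copy and dividing the multipliers by $n$ gives a solution with the same regret. All four buyers are now $\eps$-twins for $\eps=1/n$, while $s_{max}=2$ and $Q=3n$. So $R_1=1=Q\eps/3$ for every $n$.
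\end{example}

\begin{example}[A condition on budgets is needed]\label{ex:budget}
Take the two items with supplies $2$ and $1$ again. Four buyers have valuation $(1,1)$ and budgets $12,1,1,1$. Four more have valuation $(0,1)$ and budget $1$. Everyone has $s_{max}+1=3$ exact twins other than herself. A solution gives $(1,\frac12)$ to the rich buyer, $(\frac13,0)$ to each of her twins, and $(0,\frac18)$ to each remaining buyer. The prices are $p=(3,8)$, and the rich buyer's cap on the first item has multiplier $5$. She can afford $(1,1)$, so her regret is $\frac12$.
\end{example}

\begin{example}[Pairwise comparison with groups]\label{ex:pair}
Take one group of two items with unit supplies, and two buyers with unit budgets and valuations $(1,1.1)$ and $(1,1.12)$. They are $\eps$-twins for $\eps=0.02$. A solution is $x_1=(1,0)$ and $x_2=(0,1)$, with $p=(0,0.1)$ and cap multipliers $1$ and $0.9$. The ratio of the utility prices $1/u_1$ and $1/u_2$ is $1.12$. Lemma 3 of \citet{kp2019}, applied to this group, would bound that ratio by $1/(1-\eps)<1.03$. So that lemma does not extend to general groups. The group version of their Theorem 1 is nevertheless true for equal budgets, by Appendix~\ref{app:main}.
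\end{example}

\end{document}
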